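\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf
Online Knapsack Without the Infinitesimal Assumption:\\
A Competitive Analysis for Every Weight Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We study the online knapsack problem (OKP) with value-to-weight ratios in $[L,U]$ and weights at most a fraction $\eps$ of the capacity. For infinitesimal weights, the OKP and the one-way trading problem share the optimal competitive ratio $1+\ln\theta$, where $\theta=U/L$. This paper removes the infinitesimal assumption. For all $\eps\in(0,1]$ and $\theta\ge1$, we show that the optimal randomized ratio is
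$$\Big(1+\frac{1}{\lfloor1/\eps\rfloor+1}\Big)(1+\ln\theta)+O(\eps),$$
where the error term is nonnegative and its constant is absolute. We also find the optimal deterministic ratio exactly when $1/\eps$ is an integer. The usual LP relaxation provably cannot certify the randomized ratio. Our analysis replaces its single dual price by two thresholds, which account for both the number and the weight of the items.
\end{abstract}

\section{INTRODUCTION}
The one-way trading problem (OTP) and the online knapsack problem (OKP) are two basic models of spending a fixed budget on an unknown sequence of offers. They differ in whether an offer can be split.

In the OTP, a divisible unit budget is sold at rates in $[L,U]$ that are revealed one at a time. The optimal competitive ratio is $1+\ln\theta$ with $\theta=U/L$ \cite{elyaniv,lin}. In the OKP, item $i$ has a value $v_i$ and a weight $w_i$ with $v_i/w_i\in[L,U]$. On arrival, it is either placed for good in a knapsack of capacity $1$ or lost. Zhou, Chakrabarty and Lukose \cite{zhou} proved that $1+\ln\theta$ is again optimal when the weights are infinitesimal. Cao, Sun and Tsang \cite{cao}, whose paper is our starting point, derived both results from one threshold algorithm and identified the infinitesimal assumption as the link between them.

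Later work on multiple knapsacks \cite{sun20} and on predictions \cite{danesh} continues to treat items as small or divisible. Without this assumption, optimal ratios are known in two special cases. If all weights equal $1/k$, a random static price attains $1+\ln\theta$ \cite{static}, and the optimal deterministic ratio is given in \cite{static,tan}. If $\theta=1$ and the weights are unrestricted, the optimal randomized ratio is $2$ \cite{bock,han}; threshold policies for this case are analyzed in \cite{ma}. Weight bounds have also been studied for $\theta=1$ when decisions can be revised \cite{fotakis}. These results do not say what indivisibility costs when the weights and the value-to-weight ratios both vary.

We address this question for an arbitrary bound $w_i\le\eps$. With $k=\lfloor1/\eps\rfloor$, our contributions are as follows.
\begin{itemize}
\item We determine the optimal randomized ratio to within $13/k$, uniformly in $\theta$: it is $\frac{k+2}{k+1}(1+\ln\theta)$ up to this additive term. This gives the exact coefficient of $\ln\theta$ for every $\eps$. We also obtain the exact first-order term in $\eps$ for every $\theta$.
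\item We find the exact deterministic ratio for $\eps=1/k$, and for every $\eps<1$ when the benchmark is the LP relaxation.
\end{itemize}
Both results reduce to the ratio of \cite{zhou,cao} as $\eps\to0$.

Several of our tools are borrowed. We follow \cite{cao} in maximizing value minus a threshold integral and in analyzing this rule by duality. Our last phase uses random static prices, as in \cite{static}. Packing by size classes, sharing bins between classes and arguing with two weight functions are bin-packing techniques \cite{lee}; for $k=1$, our critical containers correspond to the reserved spaces of size $2/3$ in \cite{boyar}. The randomized lower bound builds on the rising sequences of \cite{zhou}, on randomly stopped sequences followed by a complementary item \cite{han,cygan}, and on nested perturbations of item sizes \cite{balogh}. The deterministic threshold interpolates the equal-weight recurrence of \cite{static,tan}.

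\section{A UNIFIED ALGORITHM AND OUR RESULTS}
\subsection{Notations}
We scale values so that $L=1$ and $U=\theta$. An instance is a finite sequence of items with weights $w_i\in(0,\eps]$ and \emph{densities} $b_i=v_i/w_i\in[1,\theta]$. The algorithm knows $\eps$ and $\theta$, but not the number of items. The offline problem is
\begin{equation}\label{offline}
\max_{\xi}\ \sum_i v_i\xi_i\quad\text{s.t.}\quad\sum_i w_i\xi_i\le1 .
\end{equation}
Its value is $\OPT$ for $\xi_i\in\{0,1\}$ and $\LP$ for $\xi_i\in[0,1]$. An algorithm is $\alpha$-competitive if $\OPT\le\alpha\,\mathbb E[\ALG]$ on every instance, where the instance is fixed independently of the algorithm's coins. It is $\alpha$-competitive \emph{against the LP} if this holds with $\LP$ in place of $\OPT$. The capacity must be respected for every outcome of the coins.

We write $t^+=\max\{t,0\}$, $\alpha_0=1+\ln\theta$, $k=\lfloor1/\eps\rfloor$ and
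$$\rho=\frac{k+2}{k+1},\qquad\kappa=\frac{k+1}{k},\qquad\sigma=\frac1{(k+1)^2}.$$
Thus $\frac1{k+1}<\eps\le\frac1k$ and $1-\sigma=\rho/\kappa$. We also set $\Delta=\kappa-\rho=\frac1{k(k+1)}$.

\subsection{A Unified Algorithm}
Our algorithm deterministically fills a continuum of knapsacks, indexed by the \emph{seeds} $s\in[0,\alpha)$. The real knapsack copies the decisions of one uniformly random seed. If $V$ is the integral of the packed value over all seeds, then $V=\alpha\,\mathbb E[\ALG]$. Our goal is therefore $V\ge\OPT$. At all times the seeds split into finitely many intervals with identical contents, so all integrals below exist.

Each item has one or two \emph{modes} in which it can be accepted. A mode has a consumption vector $a=(a_1,a_2)$, given in Table~\ref{modes}. Only items with $w\le\frac1{k+2}$ have two modes. The \emph{main} mode of an item is its unique mode other than the side mode. Every main mode satisfies
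\begin{equation}\label{a1}
w\le a_1\le1/k .
\end{equation}
The large, medium and small modes are called \emph{regular}.

\begin{table}[t]
\caption{Modes of an item of weight $w$}\label{modes}
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lccc}
\hline
Mode & Weight range & $(a_1,a_2)$ & Container size\\
\hline
large & $(\frac1{\rho k},\frac1k]$ & $(\frac1k,\frac1k)$ & $1$\\
critical & $(\frac1{k+1},\frac1{\rho k}]$ & $(\frac1k,0)$ & $\frac{k+1}{k+2}$\\
medium & $(\frac1{k+2},\frac1{k+1}]$ & $(\frac1{k+1},\frac1{k+1})$ & $1$\\
small & $(0,\frac1{k+2}]$ & $(\rho w,\rho w)$ & $1$\\
side & $(0,\frac1{k+2}]$ & $(0,\rho w/\sigma)$ & $\frac1{k+2}$\\
\hline
\end{tabular}
\end{table}

\begin{dfn}
For $\lambda\in\mathbb R^2_{\ge0}$, the price $\pi_i(\lambda)$ of item $i$ is the minimum of $a\cdot\lambda$ over its modes.
\end{dfn}

Let $g=(4-10/k)^+$. We describe the algorithm for $\ln\theta\ge g$; for smaller $\theta$, static prices alone will suffice. Put
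\begin{equation}\label{alpha}
Y=\rho(\ln\theta-g),\qquad\alpha=\kappa+Y+\Delta+\frac2k+4 .
\end{equation}
The two threshold functions are
$$\phi_1(u)=\frac1\kappa\,e^{\min\{u,Y\}/\rho},\qquad\phi_2(u)=\frac\sigma\rho\,e^{u/\rho}.$$
They define the convex cost $\Psi(y)=\int_0^{y_1}\phi_1+\int_0^{y_2}\phi_2$ and the initial price vector $\lambda^0=\nabla\Psi(0)=(1/\kappa,\sigma/\rho)$.

In its first two phases, Algorithm~\ref{alg} chooses an amount $x_{io}\ge0$ for each mode $o$ of item $i$, with $x_i=\sum_ox_{io}\le1$. The following rule turns these amounts into integral decisions.

\begin{dfn}[Packing rule]
For each of the five modes $o$ and each \emph{lane} $r\in[0,1)$, pack the items with $x_{io}>r$ into containers of the size in Table~\ref{modes}. Each mode and lane has at most one open container, and a new one is opened only when an item needs it. A large or critical container is closed when it holds $k$ items, and a medium container when it holds $k+1$. A small or side container is closed when the next item does not fit.

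The lanes in which an item opens a new container form finitely many intervals. Translate them onto the next available seeds, using three independent pointers. One moves right from $0$ and places critical containers. One moves right from $0$ and places side containers. One moves left from $\alpha$ and places all regular containers. A seed accepts the items put into its containers.
\end{dfn}

\begin{algorithm}[t]
\caption{A Two-Threshold Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $y=(0,0)$ and total payment $P=0$.
\STATE \textbf{Phase 1.} While $P<1$, for the next item $i$:
\STATE \quad 1. Take amount $1$ in the main mode and pack it.
\STATE \quad 2. Set $p_i=\pi_i(\lambda^0)$ and $P\leftarrow P+p_i$.
\STATE \textbf{Phase 2.} While $y_1<Y+\Delta$, for the next item $i$:
\STATE \quad 1. With $y'=y+\sum_ox_{io}a^{o}$, choose $(x_{io})$ to maximize
\STATE \qquad $v_ix_i-\Psi(y')$ over $x_{io}\ge0$, $x_i\le1$, and pack it.
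\STATE \quad 2. Set $p_i=\Psi(y')-\Psi(y)$, $P\leftarrow P+p_i$, $y\leftarrow y'$.
\STATE \textbf{Phase 3.} Freeze $P$ and $y$. Let $\ell(s)$ be the weight now in seed $s$, and set $\gamma(s)=(1-\frac1k-\ell(s))^+$. From now on, seed $s$ accepts every item that fits and has density at least $q(s)=P\exp\big(\int_0^s\gamma\big)$.
\end{algorithmic}
\end{algorithm}

A closed regular container is at least $1/\rho$ full, while a closed critical container may be less full than that. The side mode fills the space next to critical containers, and the second threshold makes this mode cheap when such space is plentiful. Phase 3 uses the space left in open containers and empty seeds, which reduces the additive loss from $O(1)$ to $O(1/k)$.

\subsection{Main Results}
\begin{theorem}[Upper bound]\label{upper}
For all $\eps\in(0,1]$ and $\theta\ge1$, there is a randomized algorithm for the OKP that is $(\rho\alpha_0+13/k)$-competitive, and also $(\kappa\alpha_0+18/k)$-competitive against the LP.
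\end{theorem}

Neither leading term can be reduced.

\begin{theorem}[Lower bound]\label{lower}
For all $\eps\in(0,1]$ and $\theta\ge1$, every randomized algorithm for the OKP has competitive ratio at least $\rho\alpha_0$, and at least $\kappa\alpha_0$ against the LP.
\end{theorem}

Hence the optimal coefficient of $\ln\theta$ is $3/2$ for $\eps\in(\frac12,1]$, is $4/3$ for $\eps\in(\frac13,\frac12]$, and so on. Since $\kappa>\rho$, an analysis that bounds $\OPT$ by $\LP$ cannot reach this coefficient. For $k\ge2$, Theorem~\ref{lower} and Lemma~\ref{posted}(b) below also place the optimal ratio between $\frac{k+2}{k+1}\alpha_0$ and $\frac k{k-1}\alpha_0$. It therefore equals
\begin{equation}\label{first}
\alpha_0\big(1+\eps+O(\eps^2)\big)\quad\text{as }\eps\to0,
\end{equation}
uniformly in $\theta$.

For deterministic algorithms, let $\eps<1$; for $\eps=1$, a tiny item followed by an item of weight $1$ excludes any finite ratio. Define $\varphi_c(u)=1$ for $u\le1/c$, and
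$$\varphi_c\big(\tfrac1c+m\eps+r\big)=(1+c\eps)^m(1+cr)$$
for integers $m\ge0$ and $r\in[0,\eps]$. As $c$ increases from $1/(1-\eps)$, the value $\varphi_c(1-\eps)$ increases continuously and strictly from $1$ to $\infty$. Let $\alpha_\eps$ be the unique $c\ge1/(1-\eps)$ with $\varphi_c(1-\eps)=\theta$.

\begin{theorem}[Deterministic ratio]\label{det}
The algorithm that accepts an item at utilization $u$ whenever it fits and has density at least $\varphi_{\alpha_\eps}(u)$ is $\alpha_\eps$-competitive against the LP. Every deterministic algorithm has ratio at least $\alpha_\eps$ against the LP and at least $k\eps\,\alpha_\eps$ against $\OPT$.
\end{theorem}

For $\eps=1/k$, the optimal deterministic ratio is thus exactly the root $c\ge k/(k-1)$ of
$$\frac{c\lceil k/c\rceil}{k}\Big(1+\frac ck\Big)^{k-1-\lceil k/c\rceil}=\theta .$$
The equal-weight equation \cite[Lemma 1]{static} has the exponent $k-\lceil k/c\rceil$, so unequal weights cost exactly one threshold step. For bounded $c$, Taylor expansion gives $\ln\varphi_c(1-\eps)=c-1-\frac12c(c+1)\eps+O(\eps^2)$. For fixed $\theta$, it follows that
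$$\alpha_\eps=\alpha_0\big(1+\eps+\tfrac12\eps\ln\theta\big)+O(\eps^2).$$
By \eqref{first}, randomization removes precisely the term $\frac12\eps\ln\theta$ at first order.

Section~\ref{analysis} proves the upper bounds, and Section~\ref{lbs} proves the lower bounds.

\section{COMPETITIVE ANALYSIS}\label{analysis}
\subsection{Primal-Dual Competitive Analysis}
Part (a) of the next lemma takes the place of weak duality. It is the only point where we use the integrality of the offline solution.

\begin{lemma}\label{prices}
For every $\lambda\in\mathbb R^2_{\ge0}$ and every item $i$:
\begin{itemize}
\item[(a)] $\sum_{j\in X}\pi_j(\lambda)\le\rho(\lambda_1+\lambda_2)$ for every set $X$ of items with total weight at most $1$;
\item[(b)] $\pi_i(\lambda)\le(\kappa\lambda_1+\rho\lambda_2)w_i$;
\item[(c)] $a_1/\kappa\le\pi_i(\lambda^0)\le w_i$, where $a$ is the main mode of $i$.
\end{itemize}
\end{lemma}
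\begin{proof}
Regular modes have $a_1=a_2\le\rho w$. The critical mode has $a_1\le\kappa w$ and $a_2=0$. This gives (b).

Let $\Lambda=\lambda_1+\lambda_2$. If $\lambda_2\ge\sigma\Lambda$, then $\kappa\lambda_1\le\kappa(1-\sigma)\Lambda=\rho\Lambda$, so every main mode satisfies
\begin{equation}\label{prop}
a\cdot\lambda\le\rho\Lambda w .
\end{equation}
Summing over $X$ proves (a) in this case.

For $\lambda_2\le\sigma\Lambda$, use the side mode for the items that have one, and the main mode for the others. With $\Lambda$ fixed, the sum of $a\cdot\lambda$ over $X$ is affine in $\lambda_2$, so we check the two endpoints. At $\lambda_2=\sigma\Lambda$, the side mode also satisfies \eqref{prop}. At $\lambda_2=0$, it is free. The set $X$ has at most $k+1$ items heavier than $\frac1{k+2}$, and at most $k$ of them are heavier than $\frac1{k+1}$. The sum is then at most $(k\cdot\frac1k+\frac1{k+1})\Lambda=\rho\Lambda$.

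At $\lambda^0$ we have $\Lambda=1/\rho$ and $\lambda_2=\sigma\Lambda$. The small and side modes both cost $w$, so $\pi_i(\lambda^0)$ is the cost of the main mode. This is at least $a_1/\kappa$, and at most $w_i$ by \eqref{prop}.
\end{proof}

For an item of Phase 1 or 2, set $\beta_i=v_ix_i-p_i$. Over these two phases, let $R$ and $C$ be the sums of $x_{io}a^o_1$ over the regular and the critical modes, respectively. Let $S$ be the sum of $x_{io}a^o_2$ over the side modes.

\begin{lemma}\label{invariants}
After each arrival, with $\lambda=\nabla\Psi(y)$:
\begin{itemize}
\item[(a)] $\beta_i\ge(v_i-\pi_i(\lambda))^+$ for all items of Phases 1 and 2;
\item[(b)] if Phase 1 is complete, then
$$P\ge\rho(\lambda_1+\lambda_2)+(y_1-Y)^+\lambda_1;$$
\item[(c)] $S\le C$ and $R+C\le\alpha-4$.
\end{itemize}
\end{lemma}
\begin{proof}
(\textbf{Dual Feasibility}) Prices never decrease, so it suffices to check (a) just after item $i$ is processed. In Phase 1, $\beta_i=v_i-\pi_i(\lambda^0)$, which is nonnegative by Lemma~\ref{prices}(c).

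In Phase 2, the optimality conditions provide $\nu\ge0$ with $\nu(1-x_i)=0$ and
\begin{equation}\label{kkt}
v_i-a^o\cdot\lambda\le\nu,\quad\text{with equality if }x_{io}>0,
\end{equation}
for all modes $o$ of the item, where $\lambda=\nabla\Psi(y')$. Convexity gives $p_i\le\sum_ox_{io}\,a^o\cdot\lambda$. Hence $\beta_i\ge\nu x_i=\nu\ge(v_i-\pi_i(\lambda))^+$.

(\textbf{Payment Inequality}) Phase 1 pays at least $1=\rho(\lambda^0_1+\lambda^0_2)$. The payments of Phase 2 add up to
$$\Psi(y)=\rho(\lambda_1-\lambda_1^0)+(y_1-Y)^+\lambda_1+\rho(\lambda_2-\lambda_2^0).$$
Adding the two gives (b).

(\textbf{Primal Bounds}) We show by induction that $y_2\le y_1$. A step that does not use the side mode cannot decrease $y_1-y_2$. If a step uses it, then by \eqref{kkt} it costs no more than the small mode at the updated prices. This means $(1-\sigma)\lambda_2\le\sigma\lambda_1$, which is equivalent to $y_2\le\min\{y_1,Y\}$. Phase 1 does not use the side mode, so $C-S\ge y_1-y_2\ge0$.

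The items of Phase 1 before its last one pay less than $1$ in total. By Lemma~\ref{prices}(c) and \eqref{a1}, this phase contributes at most $\kappa+1/k$ to $R+C$. Phase 2 contributes $y_1\le Y+\Delta+1/k$. Now (c) follows from \eqref{alpha}.
\end{proof}

\subsection{Analysis of the Randomized Algorithm}
The bounds in Lemma~\ref{invariants}(c) allow the packing rule to realize the chosen amounts without loss.

\begin{lemma}\label{packing}
The packing rule uses only seeds in $[0,\alpha)$ and respects the capacity of each. Item $i$ is accepted by a set of seeds of measure $x_i$. When Phase 3 starts, $\int_0^\alpha\gamma\ge g$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

We next adapt the static-price argument of \cite{static} to partly filled knapsacks.

\begin{lemma}\label{posted}
(a) Apply the rule of Phase 3 to an interval of seeds with $P\exp(\int\gamma)\ge\theta$. Let $V_3$ be the integral of the value it collects. For every fractional solution $\xi$ of \eqref{offline},
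$$V_3\ge\sum_{i\text{ in Phase 3}}(b_i-P)^+w_i\xi_i .$$
(b) For $k\ge2$, there is a randomized algorithm that is $\frac k{k-1}\alpha_0$-competitive against the LP.
\end{lemma}
\begin{proof}
(a) We may assume $P<\theta$. Let $T(q)$ be the total weight of the Phase 3 items of density at least $q$. Seed $s$ either accepts all such items for $q=q(s)$, or its load exceeds $1-1/k$. It therefore gains weight at least
$$\min\{T(q(s)),\gamma(s)\}\ge\gamma(s)\min\{T(q(s)),1\},$$
all at density at least $q(s)$. Since $q'(s)=q(s)\gamma(s)$ apart from finitely many points,
$$V_3\ge\int_P^\theta\min\{T(q),1\}\,dq\ge\int_P^\theta\sum_{i:\,b_i\ge q}w_i\xi_i\,dq,$$
where the sum is over Phase 3 items. This is the claim.

(b) Let $\gamma=1-1/k$, and take empty seeds of total measure $\alpha_0/\gamma$. Seeds of measure $1/\gamma$ accept every item that fits. As above, they collect at least $\min\{T(1),1\}\ge\sum_iw_i\xi_i$. On the other seeds, apply (a) to the whole input with $P=1$. The total is at least $\sum_iv_i\xi_i$.
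\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
(\textbf{Small $\theta$}) If $\ln\theta<g$, then $k\ge3$ and $\alpha_0<5$. Lemma~\ref{posted}(b) proves both claims, because
$$\frac k{k-1}\alpha_0=\rho\alpha_0+\frac{2\alpha_0}{k^2-1}\le\rho\alpha_0+\frac{13}k .$$

(\textbf{Value Collected}) Otherwise, run Algorithm~\ref{alg}. We claim that
\begin{equation}\label{goal}
\OPT\le V\qquad\text{and}\qquad\LP\le(\kappa/\rho)V .
\end{equation}
If all items arrive in Phase 1, then $V=\sum_iv_i\ge\LP$ by Lemma~\ref{packing}. Suppose that Phase 1 is complete. Let $\lambda$ be the final price vector and $B=\sum_i\beta_i$. By Lemma~\ref{packing}, $V=P+B+V_3$, with $V_3=0$ if Phase 3 is not reached. By Lemma~\ref{invariants}(a), the items of the first two phases satisfy $\beta_i\ge0$ and
\begin{equation}\label{cover}
v_i\le\pi_i(\lambda)+\beta_i .
\end{equation}

If the input ends in Phase 2, then \eqref{cover}, Lemma~\ref{prices} and Lemma~\ref{invariants}(b) give
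\begin{align*}
\OPT&\le\rho(\lambda_1+\lambda_2)+B\le P+B,\\
\LP&\le\kappa\lambda_1+\rho\lambda_2+B\le(\kappa/\rho)P+B .
\end{align*}

If Phase 3 is reached, then $y_1\ge Y+\Delta$, and Lemma~\ref{invariants}(b) gives
$$P\ge\kappa\lambda_1+\rho\lambda_2\ge e^{Y/\rho}=\theta e^{-g}.$$
By the first inequality and Lemma~\ref{prices}(b), $v_i\le Pw_i+\beta_i$ in Phases 1 and 2. In Phase 3, $v_i\le Pw_i+(b_i-P)^+w_i$. Lemma~\ref{posted}(a) applies, since $P\ge\theta e^{-g}$ and $\int\gamma\ge g$. Multiplying these bounds by $\xi_i$ and summing yields $\LP\le P+B+V_3=V$. Thus \eqref{goal} holds in all cases.

(\textbf{Competitive Ratio}) We have $2\Delta\le1/k$ and $4-\rho g\le4-g\le10/k$. By \eqref{alpha},
$$\alpha-\rho\alpha_0=2\Delta+\frac2k+4-\rho g\le\frac{13}k .$$
Since $\kappa/\rho\le4/3$, the ratio against the LP is at most $(\kappa/\rho)\alpha\le\kappa\alpha_0+18/k$.
\end{proof}

\subsection{Analysis of the Deterministic Algorithm}\label{detsec}
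\begin{proof}[Proof of Theorem~\ref{det}, upper bound]
Write $c=\alpha_\eps$ and $\varphi=\varphi_c$. Let $\psi(u)=cu$ for $u\le1/c$, and $\psi(u)=\varphi(u)$ otherwise. Then $\psi\le\varphi$, and $\psi(u)=cu$ on all of $[0,1/c+\eps]$.

(\textbf{Incremental Inequality}) For $u\ge0$ and $0\le w\le\eps$, we claim that
\begin{equation}\label{inc}
\psi(u+w)-\psi(u)\le cw\,\varphi(u),
\end{equation}
with equality for $w=\eps$. For $u\le1/c$, both sides equal $cw$. Otherwise, write $u=1/c+m\eps+r$ with $0\le r<\eps$. We need $\varphi(u+w)\le(1+cw)\varphi(u)$, and equality for $w=\eps$ holds by definition. If $r+w\le\eps$, the claim is $1+c(r+w)\le(1+cr)(1+cw)$, which is clear. If $r+w>\eps$, it is
$$(1+c\eps)\big(1+c(r+w-\eps)\big)\le(1+cr)(1+cw),$$
which is equivalent to $(\eps-r)(\eps-w)\ge0$.

(\textbf{Dual Solution}) If no item is rejected, the algorithm is optimal. Otherwise, let $\bar u$ be the final utilization. An item is rejected at utilization $u$ only if $b_i<\varphi(u)$ or $u>1-\eps$. In both cases $u>1/c$ and $b_i\le\varphi(u)\le\varphi(\bar u)$.

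For an item accepted at utilization $u_i$, set $\beta_i=v_i-w_i\varphi(u_i)\ge0$. Set $\beta_i=0$ for rejected items. Then $v_i\le w_i\varphi(\bar u)+\beta_i$ for every $i$, so $\LP\le\varphi(\bar u)+\sum_i\beta_i$. Summing \eqref{inc} over the accepted items gives
$$\varphi(\bar u)=\psi(\bar u)\le c\Big(\ALG-\sum_i\beta_i\Big).$$
Since $c\ge1$, we conclude that $\LP\le c\,\ALG$.
\end{proof}

\section{LOWER BOUNDS}\label{lbs}
\subsection{Lower Bounds for Randomized Algorithms}
All weights in our instances are close to $\frac1{k+1}$. The offline solution combines $k$ slightly heavier items with one slightly lighter item. We hide the light items that permit such a combination among many that do not.

Fix $0<\eta<\frac1{k+2}$ with $\frac{1+\eta}{k+1}\le\eps$. Choose a grid
$$1/\kappa=z_1<\dots<z_n=\theta$$
that contains $1$ and satisfies $z_{t+1}\le(1+\eta)z_t$. For an integer $m\ge2$, draw $J_1,\dots,J_n$ independently and uniformly from $\{1,\dots,m\}$. For $1\le j\le m$, define
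\begin{align*}
h_{t,j}&=\sum_{r<t}(J_r-1)m^{n-r}+j\,m^{n-t},\\
d_{t,j}&=\eta\,(2k^2)^{h_{t,j}-m^n}.
\end{align*}
Since $h_{t,j}\le m^n$, we have $0<d_{t,j}\le\eta$. Round $t$ has two parts.
\begin{itemize}
\item If $z_t\ge1$, then $J_t$ \emph{light} items of density $z_t$ arrive. The $j$th has weight $(1-d_{t,j})/(k+1)$. The last of them is called a \emph{key}.
\item Then $k$ \emph{heavy} items arrive, each of density $\min\{\kappa z_t,\theta\}$ and weight $(1+d_{t,J_t}/k)/(k+1)$.
\end{itemize}
Let $I_t$ consist of rounds $1,\dots,t$. All densities lie in $[1,\theta]$ and all weights in $(\frac1{k+2},\eps]$, so at most $k+1$ items fit together.

\begin{lemma}\label{keys}
(a) A feasible set of $k+1$ items of $I_n$ that contains a heavy item also contains a key.
(b) On $I_n$, any online algorithm accepts a key with probability at most $n(k+1)/m$.
\end{lemma}
\begin{proof}
(a) Let $H=\sum_{r\le n}(J_r-1)m^{n-r}$ and $d=\eta(2k^2)^{H-m^n}$. For $j<J_t$ we have $h_{t,j}\le H$. Since $\sum_{r>t}(J_r-1)m^{n-r}\le m^{n-t}-1$, we also have $h_{t,J_t}\ge H+1$. Thus, in every round, a light item that is not a key weighs at least $\frac{1-d}{k+1}$, and a heavy item weighs at least $\frac{1+2kd}{k+1}$. One heavy item and $k$ further items that are not keys weigh at least $1+\frac{kd}{k+1}>1$.

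(b) Condition on $J_1,\dots,J_{t-1}$ and on the algorithm's coins. The $m$ possible light items of round $t$ are then fixed. If all were presented, the algorithm would accept at most $k+1$ of them. It accepts the key only if $J_t$ is one of those indices, which has probability at most $(k+1)/m$. Sum over $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Set $\mu_t=1/z_t-1/z_{t+1}$ for $t<n$, and $\mu_n=1/z_n$. We compare the $\mu$-weighted sums of the online and offline values on $I_1,\dots,I_n$.

(\textbf{Online Value}) Since $\sum_{t\ge r}\mu_t=1/z_r$, an item of value $v$ accepted in round $r$ contributes $v/z_r$ to $\sum_t\mu_t\ALG(I_t)$. This is at most $\frac1{k+1}$ for a light item and at most $\frac{1+\eta}k$ for a heavy item.

If no key is accepted, Lemma~\ref{keys}(a) leaves at most $k$ items or $k+1$ light items, and the sum is at most $1+\eta$. In any case, the sum is at most $(k+1)\frac{1+\eta}k\le2(1+\eta)$. By Lemma~\ref{keys}(b),
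\begin{equation}\label{on}
\mathbb E\sum_t\mu_t\ALG(I_t)\le(1+\eta)\Big(1+\frac{n(k+1)}m\Big).
\end{equation}

(\textbf{Offline Value}) The heavy items of round $t$ fit together, along with its key if it has one. Hence
$$\OPT(I_t)\ge\min\Big\{z_t,\frac\theta\kappa\Big\}+\frac{1-\eta}{k+1}\,z_t\,\mathbf 1[z_t\ge1].$$
Let $Q(z)=\sum_{t:\,z_t\ge z}\mu_t$. Then $Q(z)=\kappa$ for $z\le1/\kappa$, $Q(1)=1$, and $Q(z)\ge\frac1{(1+\eta)z}$ on $[1/\kappa,\theta]$. Therefore
\begin{align}
\sum_t\mu_t\min\Big\{z_t,\frac\theta\kappa\Big\}&=1+\int_{1/\kappa}^{\theta/\kappa}Q\ge\frac{\alpha_0}{1+\eta},\nonumber\\
\sum_{t:\,z_t\ge1}\mu_tz_t&=1+\int_1^\theta Q\ge\frac{\alpha_0}{1+\eta}.\label{sum}
\end{align}
For every outcome of $J_1,\dots,J_n$, we obtain
\begin{equation}\label{off}
\sum_t\mu_t\OPT(I_t)\ge\frac{1-\eta}{1+\eta}\,\rho\alpha_0 .
\end{equation}

The instances do not depend on the algorithm's coins. Its competitive ratio is thus at least the right side of \eqref{off} divided by that of \eqref{on}. Letting $m\to\infty$ and then $\eta\to0$ gives $\rho\alpha_0$.

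(\textbf{LP Benchmark}) Use instead one round for each $z_t\ge1$, made of $k+1$ items of weight $\frac{1+\eta}{k+1}$ and density $z_t$. After round $t$, $\LP=z_t$. An algorithm accepts at most $k$ items, so its weighted sum is at most $(1+\eta)/\kappa$. By \eqref{sum}, its ratio is at least $\kappa\alpha_0/(1+\eta)^2$. Let $\eta\to0$.
\end{proof}

Some additive term in Theorem~\ref{upper} is necessary. Take $\theta=1$ and $\eps=1/k$. A $c$-competitive algorithm accepts a first item of tiny weight $\delta$ with probability at least $1/c$. If $k$ items of weight $1/k$ follow, its expected value is at most $1-(1/k-\delta)/c$, and this must be at least $1/c$. Hence $c\ge\kappa=\rho\alpha_0+\Delta$.

\subsection{Lower Bounds for Deterministic Algorithms}
\begin{proof}[Proof of Theorem~\ref{det}, lower bounds]
Keep $c$, $\varphi$ and $\psi$ from Section~\ref{detsec}. Let $u_j=1-(k-j)\eps$, so that $0\le u_0<\eps$ and $u_{k-1}=1-\eps$. For $0<\delta<\eps-u_0$, first present an item of weight $u_0+\delta$ and density $1$. An algorithm with a finite ratio accepts it. After that, at most $k-1$ items of weight $\eps$ fit.

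In round $j=0,\dots,k-1$, present items of weight $\eps$ and density $\varphi(u_j)\in[1,\theta]$. Move to the next round as soon as one is accepted. If $k+1$ items are rejected in a round, end the input. This must happen in some round $j\le k-1$. Since $\psi(u_0)=cu_0$, the equality case of \eqref{inc} gives
$$\ALG=\delta+u_0+\eps\sum_{i<j}\varphi(u_i)=\delta+\frac{\psi(u_j)}c\le\delta+\frac{\varphi(u_j)}c .$$
The last round alone shows that $\LP\ge\varphi(u_j)$ and $\OPT\ge k\eps\,\varphi(u_j)$. Letting $\delta\to0$ proves both bounds.
\end{proof}

\section{CONCLUSION}
We have quantified the gap between the OKP and the OTP for every weight bound. With randomization, indivisibility multiplies $1+\ln\theta$ by $\frac{k+2}{k+1}$, up to an additive $O(1/k)$ that does not depend on $\theta$. Without randomization, a piecewise linear threshold is optimal for $\eps=1/k$. Two questions remain. The first is the exact additive term for randomized algorithms, whose worst case over $\theta$ lies between $\frac1{k(k+1)}$ and $\frac{13}k$ for $\eps=1/k$. The second is the exact deterministic ratio against $\OPT$ when $1/\eps$ is not an integer.

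\section*{APPENDIX}
\begin{proof}[Proof of Lemma~\ref{packing}]
(\textbf{Counting Containers}) By Table~\ref{modes}, $k$ large, $k$ critical or $k+1$ medium items fit in the corresponding container. In every closed container of a main mode, the values $a_1$ sum to at least $1$. Indeed, the sum is exactly $1$ for the three modes just named, and a closed small container holds weight greater than $1-\frac1{k+2}=1/\rho$. In one lane, a main mode therefore uses at most $1+\sum a_1$ containers, where the sum is over the items sent to that lane in that mode.

Two consecutive side containers in a lane hold weight greater than $\frac1{k+2}$ together. If the lane receives side weight $W$, its number of side containers is thus at most
$$1+2(k+2)W\le1+\rho W/\sigma=1+\sum a_2 .$$

Item $i$ is sent in mode $o$ to lanes of measure $x_{io}$, and translations preserve measure. Integrating over the lanes, the regular, critical and side containers occupy seeds of measure at most $R+3$, $C+1$ and $S+1$, respectively.

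(\textbf{Feasibility}) By Lemma~\ref{invariants}(c), the critical and side containers lie in $[0,C+1)$, the regular containers lie in $[\alpha-R-3,\alpha)$, and these two intervals are disjoint subsets of $[0,\alpha)$. Each seed thus holds either one regular container, or at most one critical and one side container. The total size is at most $1$ in both cases.

No item has both a critical and a side mode, so no item is placed twice in one seed. The seeds that accept item $i$ therefore have measure $\sum_ox_{io}=x_i$.

(\textbf{Remaining Space}) Consider the start of Phase 3. Let $G$ be the set of seeds with no closed container of a main mode. Let $\omega$ be the integral of the weight held in open containers of main modes. Each lane has at most four such containers, so $\omega\le4$.

By \eqref{a1}, these open containers account for at least $\omega$ of the sum $R+C$. The closed ones therefore have measure at most $R+C-\omega$, and Lemma~\ref{invariants}(c) gives $|G|\ge4+\omega$.

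A lane with $N$ critical items has $\lfloor N/k\rfloor\ge N/k-1$ closed critical containers. These containers hence cover measure at least $C-1$ of $[0,C+1)$. It follows that the side containers in $G$ have measure at most $2$, and hold integrated weight at most $\frac2{k+2}$. Consequently,
\begin{align*}
\int_0^\alpha\gamma&\ge\int_G\Big(1-\frac1k-\ell(s)\Big)ds\\
&\ge\Big(1-\frac1k\Big)(4+\omega)-\omega-\frac2{k+2}\ge4-\frac{10}k .
\end{align*}
Since $\gamma\ge0$, the integral is at least $g$.
\end{proof}

\end{document}
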